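\documentclass[12pt,a4paper]{article}
\usepackage[left=3cm,right=2.5cm,top=3cm,bottom=3.5cm]{geometry}
\usepackage{amsthm,amsmath,amssymb,enumerate,booktabs}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\def\a{\alpha}
\def\ua{\underline{\alpha}}
\def\bu{\bar{u}}
\def\br{\bar{r}}
\def\vp{\varphi}
\def\e{\epsilon}
\def\one{\mathbf{1}}
\def\X{\mathbf{X}}
\def\kl{\operatorname{kl}}
\def\re{\operatorname{Re}}
\begin{document}
\title{The exact range of accuracy of the logarithm of the empirical
characteristic function for stable laws}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider $n$ independent observations from a stable law with stability parameter $\a$ and scale $\gamma$. Put $r(u)=(\gamma u)^\a$ and $\hat r(u)=-\ln|\vp_n(u)|$, where $\vp_n$ is the empirical characteristic function. For symmetric laws, Lember and Krutto found a level $\br>0$, free of $\a$ and $\gamma$, such that
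$$P\Big(\sup_{u>0:\,r(u)\le\br}|r(u)-\hat r(u)|>\e\Big)\le p,$$
and conjectured that the best level stays below $1$. We prove a large deviation inequality with the optimal exponent, valid for all stable laws and all $n$. For $p<1/2$, the best level is $\ln(2-e^{-\e})-c(\e,p)n^{-1/2}+o(n^{-1/2})$ with an explicit $c(\e,p)$, and the conjecture holds. We also find the best level under a restriction $\a\ge\ua$. Its behaviour changes when $\ua$ is of order $1/n$, and again at $\ua=1$. As an application, a two-point estimator of $\a$ is shown to be $\sqrt n$-consistent uniformly over all stable laws.
\end{abstract}

\textbf{Keywords}: Stable laws, empirical characteristic function, large deviations, second moment method;

\textbf{MSC codes}: 60E07; 60F10; 62F25

\section{Introduction and preliminaries}

Throughout, $X,X_1,\ldots,X_n$ are independent and have a common stable law with characteristic function $\vp(u)=\exp[-(\gamma|u|)^\a+i\omega(u)]$. Here $\a\in(0,2]$, $\gamma>0$, and the real function $\omega$ also involves the skewness $\beta\in[-1,1]$ and the shift $\delta\in\mathbb R$ (see \cite{ST}). We write
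$$\vp_n(u)=\frac1n\sum_{j=1}^ne^{iuX_j},\qquad r(u)=(\gamma|u|)^\a,\qquad \hat r(u)=-\ln|\vp_n(u)|\in[0,\infty].$$
Press \cite{Press} estimated $\a$ by the slope of $\ln\hat r$ against $\ln u$ between two points. Krutto \cite{Krutto} proposed to take the points at which $\hat r$ reaches two prescribed values; other rules are given in \cite{BAA,KU}. Since such points depend on the sample, one has to control the uniform error
$$S_n(\rho)=\sup_{u>0:\,r(u)\le\rho}|r(u)-\hat r(u)|.$$

Lember and Krutto \cite[Theorem 1.1]{LK} proved that, given $\e>0$, $p\in(0,1)$ and $n>n_o(\e,p)$, there is a level $\br>0$ for which
\begin{equation}\label{LK}
P\big(S_n(\br)>\e\big)\le p
\end{equation}
holds for all symmetric stable laws. They left open how large $\br$ can be. Both of their constructions remain bounded as $n$ grows. This led them to conjecture that the best $\br$ is smaller than $1$, and that no interval $(0,\bu]$ of arguments works for all $\a$.

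Let $\br_n(\e,p)$ be the supremum of the levels $\br$ for which \eqref{LK} holds for all stable laws, symmetric or not. Put
$$\kappa=1-e^{-\e},\qquad r_\e=\ln(1+\kappa)=\ln(2-e^{-\e}),\qquad \sigma_\e=\frac{2\sqrt\kappa}{1+\kappa},$$
and $\kl(a,q)=a\ln\frac aq+(1-a)\ln\frac{1-a}{1-q}$. Let $\Phi$ be the standard normal distribution function and $z_p=\Phi^{-1}(1-p)$. The main result compares the worst case of \eqref{LK} with a binomial tail.

\begin{theorem}\label{main}
Let $\e,\rho>0$, $q=1-e^{-\rho}$ and $a=\frac12(1-e^{-\rho-\e})$, so that $a>q$ if and only if $\rho<r_\e$.
\begin{enumerate}[(i)]
\item If $\rho<r_\e$, then for every stable law and every $n\ge1$,
\begin{equation}\label{ldi}
P\big(S_n(\rho)>\e\big)\le\exp[1-n\kl(a,q)].
\end{equation}
\item For every $\rho>0$, every $n\ge2$ and all fixed $\beta,\gamma,\delta$,
$$\liminf_{\a\to0}P\big(S_n(\rho)>\e\big)\ge P\big(\mathrm{Bin}(n,q)>na\big).$$
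\item For every $p\in(0,1/2)$, as $n\to\infty$,
$$\br_n(\e,p)=\ln(2-e^{-\e})-\frac{\sigma_\e z_p}{\sqrt n}+o(n^{-1/2}).$$
\end{enumerate}
\end{theorem}

The proof is in Subsection \ref{sub1}. By (ii) and Cram\'er's theorem, the exponent $\kl(a,q)$ cannot be increased, even for symmetric laws. It tends to infinity as $\rho\to0$, so $\br_n(\e,p)>0$ for every $n$, and no minimal sample size is needed. For $\rho<r_\e$ we have $q<a<\kappa/(1+\kappa)<1/2$ and $a-q=\frac12(e^{r_\e-\rho}-1)$, whence
$$\kl(a,q)=\int_q^a\frac{a-t}{t(1-t)}\,dt\ge\frac{(a-q)^2}{2a(1-a)}\ge\frac{(r_\e-\rho)^2}{2\sigma_\e^2}.$$
Thus \eqref{LK} holds for all stable laws with the closed form level
\begin{equation}\label{explicit}
\br=\ln(2-e^{-\e})-\sigma_\e\sqrt{2\ln(e/p)/n},
\end{equation}
whenever this number is positive.

Part (ii) settles both conjectures of \cite{LK} for all $n\ge2$, $\e>0$ and $p<1/2$. Indeed, at $\rho=\ln2$ we have $q=1/2>a$, so the binomial probability is at least $1/2$. Hence no level $\br\ge\ln 2$ works for all symmetric laws. No fixed $\bu$ works either, because $r(\bu)\to1>\ln2$ as $\a\to0$.

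The obstruction comes from small $\a$, and the rest of Section \ref{sec2} shows how small. Define $\br_n(\e,p,\ua)$ like $\br_n(\e,p)$, but using only the laws with $\a\ge\ua$. In \cite[Corollary 2.1]{LK} it is shown, for symmetric laws and fixed $\ua$, that the level can be taken to tend to infinity. We allow $\ua$ to depend on $n$. If $n\ua\to\lambda<\infty$, the best level has a finite limit, which we compute. It tends to infinity if and only if $n\ua\to\infty$. For fixed $\ua$ our results give
\begin{equation}\label{fixed}
\br_n(\e,p,\ua)=
\begin{cases}
\dfrac12\ln\dfrac{\kappa^2\,\ua\,n}{(1-\ua)\ln\ln n}+o(1),&0<\ua<1,\\[2ex]
\dfrac12\ln n+O(1),&1\le\ua\le2.
\end{cases}
\end{equation}
Section \ref{sec3} applies Theorem \ref{main} to the estimation of $\a$, without the lower bound on $\a$ assumed in \cite[Section 3]{LK}. Section \ref{sec4} compares the levels.

For a single fixed law, $\vp_n$ is well understood. Its limit theory is in \cite{Csorgo} and its large deviations are in \cite{Keller}. Cs\"org\H o and Totik \cite{CT} showed that $\vp_n$ is uniformly consistent on intervals of length $e^{o(n)}$, and in general on no longer ones; the scale $\a\asymp1/n$ is a counterpart of this fact. The bounds of Neumann and Rei\ss{} \cite{NR} imply that, for a fixed stable law, a level $(\frac12-o(1))\ln n$ is attainable. The related problem of the first zero of $\re\vp_n$ was studied by Heathcote and H\"usler \cite{HH}. These results are not uniform as $\a\to0$.

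Our proofs use several known ideas. Cressie \cite{Cressie} showed that $|X|^{-\a}$ is asymptotically exponential as $\a\to0$, and Lemma \ref{small} extends this. The formula in Theorem \ref{critical} is of the kind found in Derrida's generalized random energy model, and we prove it by a multiscale second moment argument, as described in \cite{Kistler}. A link between $\vp_n$ and the random energy model appears in \cite{KK}. The device of strengthening a weak second moment bound by concentration goes back to Frieze \cite{Frieze}.

\paragraph{Preliminaries.}
We write $P_nf=n^{-1}\sum_jf(X_j)$, $P_n[f;A]=P_n(f\one_A)$, $\Delta_n=\vp_n-\vp$, and
$$M_n(\rho)=\sup_{u>0:\,r(u)\le\rho}|\Delta_n(u)|,\qquad \tau_n=\inf\{r(u):u>0,\ |r(u)-\hat r(u)|>\e\}.$$
By continuity, $\{S_n(\rho)>\e\}=\{\tau_n<\rho\}$. The quantities $S_n$, $M_n$ and $\tau_n$ are unchanged when the observations are shifted or rescaled. We therefore take $\gamma=1$ and choose the shift as convenient.

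If $x=e^{r(u)}|\Delta_n(u)|<1$, then $1-x\le|\vp_n(u)/\vp(u)|\le1+x$, and so
\begin{equation}\label{elem}
|r(u)-\hat r(u)|\le-\ln\big(1-e^{r(u)}|\Delta_n(u)|\big).
\end{equation}
The right side is at most $\e$ when $x\le\kappa$.

Let $\Psi$ be the supremum or the infimum of $|\vp_n(u)-z(u)|$ over a nonrandom set, where $z$ is a nonrandom continuous function. Changing one observation changes $\Psi$ by at most $2/n$. By the bounded differences inequality \cite{McD},
\begin{equation}\label{mcd}
P(\Psi-E\Psi\ge x)\vee P(\Psi-E\Psi\le-x)\le e^{-nx^2/2},\qquad x>0.
\end{equation}
In particular, for every $x>0$,
\begin{equation}\label{boost}
E\Psi\le x+\sqrt{\frac2n\ln\frac1{P(\Psi\le x)}}.
\end{equation}

\section{Main results}\label{sec2}

\subsection{Proof of Theorem \ref{main}}\label{sub1}

\paragraph{Bounding a truncated moment.}
The upper bound rests on the following inequality, which has no error term and holds for all parameter values.

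\begin{lemma}\label{trunc}
Every stable law can be shifted so that
$$E\Big(1\wedge\frac{u^2X^2}4\Big)\le1-e^{-r(u)}\qquad\text{for all $u>0$ with }r(u)\le\ln2.$$
\end{lemma}

\begin{proof}
Write $r=r(u)$ and $\ell=\ln2$. If $\a=2$ and $X$ is centred, the left side is at most $r/2\le1-e^{-r}$.

Let $\a<2$ and $z=\a/2$. Whatever the skewness, the L\'evy measure $\nu$ of $X$ satisfies $\nu(|x|>y)=\frac2\pi\Gamma(\a)\sin(\pi\a/2)\,y^{-\a}$ (see \cite[Chapter 1]{ST}). By the duplication and reflection formulas,
$$\nu(|x|>2/u)=Ar,\qquad \frac{u^2}4\int_{|x|\le2/u}x^2\,\nu(dx)=Br,$$
where
$$A=(1-z)R(z),\qquad B=zR(z),\qquad R(z)=\frac{\Gamma(1/2+z)}{\sqrt\pi\,\Gamma(2-z)}.$$
The function $f(z)=\ln(2^zR(z))$ vanishes at $0$ and at $1$. With $\psi$ the digamma function, $f''(z)=\psi'(1/2+z)-\psi'(2-z)$. Since $\psi'$ decreases, $f$ is convex on $[0,3/4]$ and concave on $[3/4,1]$. Moreover, $f'(1)=2-\ln2+2\psi(1)>0$, because $\psi(1)>-0.58$. Hence $f\le0$ on $[3/4,1]$, and then on $[0,3/4]$ by convexity. It follows that
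\begin{equation}\label{AB}
A+(1+\ell)B=(1+z\ell)R(z)\le2^zR(z)\le1.
\end{equation}

Realize $X$ as the value at time $1$ of a L\'evy process. Let $Y_u$ be $X$ minus the sum of the jumps of absolute size greater than $2/u$. The variable $Y_u$ is independent of these jumps, and with probability $e^{-Ar}$ there are none. Also $u^2\operatorname{Var}(Y_u)/4=Br$.

Let $r(u_0)=\ell$, and choose the shift so that $EY_{u_0}=0$. For $u\le u_0$, the Cauchy--Schwarz inequality gives
$$(EY_u)^2=\Big(\int_{2/u_0<|x|\le2/u}x\,\nu(dx)\Big)^2\le A(\ell-r)\operatorname{Var}(Y_u).$$
Using $A\le1$, then \eqref{AB}, and then $1+\ell<2$, we obtain
$$\frac{u^2}4EY_u^2\le Br(1+\ell-r)\le(1-A)r\Big(1-\frac r2\Big)\le1-e^{-(1-A)r}.$$
Therefore $E(1-u^2X^2/4)_+\ge e^{-Ar}(1-u^2EY_u^2/4)\ge e^{-r}$, which is the claim.
\end{proof}

\paragraph{Bounding $\hat r$ by a martingale.}
We prove (i), with the shift of Lemma \ref{trunc}. Let $V_1,\ldots,V_n$ be i.i.d.\ and independent of $\X=(X_1,\ldots,X_n)$, with $P(V_j\le y)=1\wedge(y^2/4)$ for $y\ge0$. Below, $E[\,\cdot\mid\X]$ means integration over the $V_j$.

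The variables $U_j=(V_j/|X_j|)^\a$ have a continuous distribution function $F$. By the lemma, $F(s)\le1-e^{-s}$ for $s\le\ln2$. Thus $\mathcal E_j=-\ln(1-F(U_j))$ are i.i.d.\ standard exponential, and $U_j\le s\le\ln2$ implies $\mathcal E_j\le s$. Put
$$N(s)=\#\{j:\mathcal E_j\le s\},\qquad W(s)=1-e^s\big(1-N(s)/n\big).$$
The process $W$ is a centred martingale in its own filtration, with $EW(s)^2=(e^s-1)/n$. Since $\cos y\ge1-2(1\wedge\frac{y^2}4)$, for $s=r(u)\le\ln2$ we have
$$e^s|\vp_n(u)|\ge e^s\Big(1-\frac2nE[N(s)\mid\X]\Big)=2-e^s-2E[W(s)\mid\X].$$

Let $\rho<r_\e$. If $r(u)\le\rho$, then $r(u)-\hat r(u)\le\rho<\e$. So $S_n(\rho)>\e$ can occur only if $e^{r(u)}|\vp_n(u)|<e^{-\e}$ for some such $u$. With $b(s)=(1+\kappa-e^s)/2$, this gives
\begin{equation}\label{incl}
\{S_n(\rho)>\e\}\subset\big\{E[W(s)\mid\X]>b(s)\text{ for some }s\le\rho\big\}.
\end{equation}
The function $b$ decreases. For $t>0$, the inequalities of Markov and Jensen yield
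$$P(S_n(\rho)>\e)\le e^{-tb(\rho)}E\sup_{s\le\rho}e^{tW(s)}\le e\cdot Ee^{t(W(\rho)-b(\rho))}.$$
The last step is Doob's $L^k$ inequality for the submartingale $e^{tW/k}$, whose constant $(k/(k-1))^k$ tends to $e$ as $k\to\infty$. Finally, $W(\rho)-b(\rho)=e^\rho(N(\rho)/n-a)$, and $N(\rho)$ is $\mathrm{Bin}(n,q)$. Minimizing over $t$ gives \eqref{ldi}.

\paragraph{Small values of $\a$.}
For $\a\le1/2$, choose the shift that makes $X$ strictly stable, so that $\omega(u)=\beta\tan(\pi\a/2)|u|^\a\operatorname{sgn}u$. Put $T=|X|^{-\a}$.

\begin{lemma}\label{small}
Uniformly in $\beta\in[-1,1]$, $w\in\mathbb R$ and $s\ge0$,
$$E[e^{iwX};T\ge s]=\exp[-(s\vee|w|^\a)]+O(\a).$$
\end{lemma}

\begin{proof}
We have $|\vp(u)-e^{-|u|^\a}|\le\tan(\pi\a/2)$, which covers $s=0$. The map $y\mapsto\exp(-e^y)$ is $1$-Lipschitz, so $|e^{-|u|^\a}-e^{-|v|^\a}|\le\a\big|\ln|u/v|\big|$.

Let $G$ be standard normal and $t>0$. The variable $(w+tG)/(|w|\vee t)$ is bounded in absolute value by $1+|G|$, and its density on $[-1/2,1/2]$ is bounded by an absolute constant. The logarithm of its absolute value is therefore bounded in $L^1$, uniformly in $w$ and $t$. Hence
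\begin{equation}\label{smooth}
Ee^{iwX-t^2X^2/2}=E\vp(w+tG)=\exp[-(|w|\vee t)^\a]+O(\a).
\end{equation}
Take $t=s^{1/\a}$, so that $\{T\ge s\}=\{t|X|\le1\}$, and note that
$$\big|\one_{\{|y|\le1\}}-e^{-y^2/2}\big|\le3\big(e^{-y^2/2}-e^{-y^2}\big).$$
At $y=tX$ the right side has mean $O(\a)$, by \eqref{smooth} with $w=0$, applied to $t$ and to $\sqrt2\,t$.
\end{proof}

We now prove (ii). Fix $n\ge2$ and $K>2\pi n$. Put $\bu=\rho^{1/\a}$ and $N=\#\{j:\bu|X_j|>1\}$. By Lemma \ref{small} with $w=0$, the variables $|X_j|^{-\a}$ converge in law to independent standard exponentials as $\a\to0$. Hence $N$ converges in law to $\mathrm{Bin}(n,q)$. Also, with probability tending to one, the ratio of any two of $1/\bu,|X_1|,\ldots,|X_n|$ lies outside $[1/K,K]$.

Suppose that this event occurs and that $N>na$. Relabel the sample so that $1/\bu<|X_1|<\cdots<|X_N|$. There are complex numbers $\zeta_1,\ldots,\zeta_N$ of modulus one with
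$$n-N+\zeta_1+\cdots+\zeta_N=(n-2N)_+.$$
Indeed, if $N\le n/2$, take all $\zeta_k=-1$. Otherwise $N\ge2$, and the sums of $N$ unit vectors fill the disc of radius $N$.

Choose successively $t_k\in(0,2\pi/|X_k|]$ so that $\exp[i(t_1+\cdots+t_k)X_k]=\zeta_k$, and let $u=t_1+\cdots+t_N$. Then $0<u\le2\pi n\bu/K<\bu$. The number $e^{iuX_k}$ is within $2\pi n/K$ of $\zeta_k$ for $k\le N$, and within $2\pi n/K$ of $1$ for $k>N$. Since $N\ge\lfloor na\rfloor+1$, we get
$$|\vp_n(u)|\le(1-2N/n)_++2\pi n/K<1-2a=e^{-\rho-\e},$$
provided $K$ is large enough in terms of $n$ and $a$. Thus $\hat r(u)>\rho+\e\ge r(u)+\e$, and (ii) follows.

\paragraph{The expansion of $\br_n$.}
Fix $x>0$ and let $\rho=r_\e-x\sigma_\e/\sqrt n$. Since $S_n$ is nondecreasing and $z_p>0$, part (iii) follows once we show that
\begin{equation}\label{clt}
\sup P(S_n(\rho)>\e)\to1-\Phi(x),
\end{equation}
where the supremum is over all stable laws. We have $q(1-q)\to\sigma_\e^2/4$ and $\sqrt n(a-q)\to x\sigma_\e/2$. So (ii) and the central limit theorem give the lower bound in \eqref{clt}.

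For the upper bound, take any sequence of stable laws and put $\rho'=\rho-n^{-1/4}$. Doob's $L^2$ inequality gives
$$E\sup_{s\le\rho'}|W(s)|=O(n^{-1/2}),\qquad E\sup_{\rho'\le s\le\rho}|W(s)-W(\rho)|=O(n^{-5/8}).$$
Moreover, $b(\rho')\ge n^{-1/4}/2$ for large $n$, and $\sqrt n\,b(\rho)\to x\sqrt\kappa$. By \eqref{incl} and Markov's inequality, for every $x'\in(0,x)$,
$$P(S_n(\rho)>\e)\le P\big(\sqrt n\,E[W(\rho)\mid\X]>x'\sqrt\kappa\big)+o(1).$$
Here $E[W(\rho)\mid\X]$ is an average of $n$ i.i.d.\ centred variables, bounded by $1$ and with variance at most $e^\rho-1\le\kappa$. Along any subsequence on which this variance converges, $\sqrt nE[W(\rho)\mid\X]$ has a centred normal limit, possibly degenerate, with variance at most $\kappa$. The upper limit of the probability is thus at most $1-\Phi(x')$. Letting $x'\uparrow x$ proves \eqref{clt} and completes the proof of Theorem \ref{main}. \qed

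\subsection{Stability parameter of order $1/n$}

In this subsection and the next, $n\to\infty$ and all four parameters may depend on $n$. For $\theta\ge0$ put
$$\Lambda(\theta)=\ln\Big(\frac1{2\pi}\int_0^{2\pi}e^{\theta\cos y}dy\Big),\qquad J(\theta)=\theta\Lambda'(\theta)-\Lambda(\theta).$$
Then $\Lambda\ge0$, the derivative $\Lambda'$ increases from $0$ to $1$, and $J$ is an increasing bijection of $[0,\infty)$.

For $\rho\le1$ let $t_\rho=\rho$. For $\rho>1$ let $t_\rho$ be the root in $(0,1)$ of
\begin{equation}\label{trho}
\int_t^\rho\Big(\frac{e^t}t-\frac{e^s}s\Big)e^{-s}ds=0.
\end{equation}
The root exists and is unique, because on $(0,1]$ the left side decreases from $+\infty$ to a negative value. For $\lambda>0$ define
\begin{equation}\label{D}
\theta_\lambda(t)=J^{-1}\Big(\frac{e^{t\wedge t_\rho}}{\lambda\,(t\wedge t_\rho)}\Big),\qquad D_\lambda(\rho)=\int_0^\rho\Lambda'(\theta_\lambda(t))\,e^{-t}dt.
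\end{equation}
The function $\lambda\mapsto D_\lambda(\rho)$ is continuous and decreasing. Its limit at zero is $D_0(\rho):=1-e^{-\rho}$.

\begin{theorem}\label{critical}
Let $n\a\to\lambda\in[0,\infty)$. Then for every $\rho>0$, in probability,
$$M_n(\rho)\to D_\lambda(\rho),\qquad S_n(\rho)\to-\ln\big[(1-e^\rho D_\lambda(\rho))_+\big]\in(0,\infty].$$
Moreover, $\tau_n$ converges in probability to $r_\e(\lambda):=\sup\{\rho:e^\rho D_\lambda(\rho)\le\kappa\}$, which is positive and finite. In particular, $r_\e(0)=r_\e$.
\end{theorem}

\begin{proof}
Put $\bu=\rho^{1/\a}$ and use the shift of Lemma \ref{small}.

\emph{Step 1: properties of $\theta_\lambda$.} The function $\theta_\lambda$ is positive, continuous and nonincreasing, and it is constant on $[t_\rho,\rho]$. The difference $1/(\lambda t)-J(\theta_\lambda(t))e^{-t}$ vanishes on $(0,t_\rho]$. If $\rho>1$, then on $(t_\rho,\rho)$ it is first negative and then positive, and its integral is zero by \eqref{trho}. Using also $\Lambda'(\theta)=(\Lambda(\theta)+J(\theta))/\theta$, we get
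\begin{align}
\int_s^\rho J(\theta_\lambda(t))e^{-t}dt&\le\frac1\lambda\ln\frac\rho s\qquad(0<s\le\rho),\label{budget}\\
D_\lambda(\rho)&=\int_0^\rho\frac{\Lambda(\theta_\lambda(t))e^{-t}+1/(\lambda t)}{\theta_\lambda(t)}\,dt.\label{dual}
\end{align}

\emph{Step 2: equidistribution.} Let $d\in\{1,2\}$ and $w_n\in\mathbb R^d$. Suppose that $\liminf|k\cdot w_n|^\a\ge s$ for every nonzero $k\in\mathbb Z^d$. By Lemma \ref{small}, $E[e^{i(k\cdot w_n)X};T<t]\to0$ for all such $k$ and all $t\le s$. This means the following.
\begin{quote}
(E) Restricted to $\{T<s\}$, the joint law of $T$ and the $d$ phases $e^{iw_{n,j}X}$ converges weakly to the product of $e^{-t}\one_{(0,s)}(t)dt$ and $d$ uniform laws on the circle.
\end{quote}
Further, $u|X|=(r(u)/T)^{1/\a}$. So if $r(u)\to s$, then $u|X|$ tends in probability to $\infty$ on $\{T<s\}$ and to $0$ on $\{T>s\}$. The limits of expectations below follow from these two facts. They are uniform in the arguments, as one sees by passing to subsequences along which the relevant levels converge.

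\emph{Step 3: upper bound for $M_n$.} Let $g(y)=e^{iy}(1\wedge|y|)$, which is bounded by $1$ and $2$-Lipschitz. For $0<u\le\bu$ and $\eta\in(0,1)$,
$$\big|e^{iuX}-\one_{\{T\ge r(u)\}}-g(uX)\one_{\{T<\rho\}}\big|\le2u|X|\one_{\{u|X|\le1\}}\le2\eta+2\cdot\one_{\{r(u)\le T\le r(u)\eta^{-\a}\}}.$$
The empirical distribution function of $T$ converges to $1-e^{-t}$ uniformly, in probability. Also $\vp(u)=e^{-r(u)}+O(\a)$. Hence
\begin{equation}\label{reduce}
M_n(\rho)=\sup_{0<u\le\bu}\big|P_n[g(uX);T<\rho]\big|+o_P(1).
\end{equation}
If $\lambda=0$, this already gives $M_n(\rho)\le D_0(\rho)+o_P(1)$.

Let $\lambda>0$ and $\theta=\theta_\lambda$. For $s\in(0,\rho]$, $u\le\bu$ and $|\zeta|=1$, put
$$h_{s,u,\zeta}=\big[\theta(T)\re(\zeta g(uX))-\Lambda(\theta(T))\big]\one_{\{s\le T<\rho\}}.$$
Fix $s$. By Step 2 and $\Lambda\ge0$, we have $E\exp(h_{s,u,\zeta})\le1+o(1)$ uniformly in $u$ and $\zeta$. So $P(P_nh_{s,u,\zeta}>x)\le e^{-nx+o(n)}$.

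On $\{T\ge s\}$ we have $|X|\le s^{-1/\a}$. A grid with mesh $s^{1/\a}/n$ in $u$ and $1/n$ in $\zeta$ therefore approximates all $h_{s,u,\zeta}$ within $O(1/n)$. It has $O(n^2(\rho/s)^{1/\a})$ points, and the union bound gives
$$\sup_{u,\zeta}P_nh_{s,u,\zeta}\le\frac1\lambda\ln\frac\rho s+o_P(1).$$

Fix $\eta\in(0,\rho)$. Since $1/\theta$ is nondecreasing, there is a finite positive measure $\mu$ on $[\eta,\rho]$ with $\mu([\eta,t])=1/\theta(t)$. The functions $h_{s,u,\zeta}$ with $s\ge\eta$ are uniformly bounded. By bounded convergence we may integrate the last inequality against $\mu(ds)$, and obtain
$$\sup_{u,\zeta}P_n\Big[\re(\zeta g(uX))-\frac{\Lambda(\theta(T))}{\theta(T)};\ \eta\le T<\rho\Big]\le\int_\eta^\rho\frac{dt}{\lambda t\theta(t)}+o_P(1).$$
Now \eqref{reduce} and \eqref{dual} give $M_n(\rho)\le\eta+D_\lambda(\rho)+o_P(1)$. Since $\eta$ is arbitrary, $M_n(\rho)\le D_\lambda(\rho)+o_P(1)$.

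\emph{Step 4: lower bound.} Let $I=[\bu/2,\bu]$, so that $r(u)\to\rho$ uniformly on $I$. We claim that for every $y\in(0,D_\lambda(\rho))$,
\begin{equation}\label{hit}
\Psi:=\inf_{u\in I}|\vp_n(u)-e^{-\rho}+y|\to0\quad\text{in probability}.
\end{equation}
Choose $\lambda'>\lambda$ with $D_{\lambda'}(\rho)>y$. Then choose $K<\infty$ so that $\theta=\theta_{\lambda'}\wedge K$ satisfies $\int_0^\rho\Lambda'(\theta(t))e^{-t}dt=y$. For $u\in I$ put
$$f_u=\big[-\theta(T)\cos(uX)-\Lambda(\theta(T))\big]\one_{\{T<\rho\}},\qquad c_u=Ee^{f_u}.$$
Under $Q_u$, let the observations be i.i.d.\ with density $e^{f_u}/c_u$ relative to the stable law. By Step 2, uniformly in $u\in I$,
$$c_u\to1,\qquad E_{Q_u}e^{iuX}\to e^{-\rho}-y,\qquad E_{Q_u}[f_u;T\ge s]\to\int_s^\rho J(\theta(t))e^{-t}dt.$$
Fix $\eta>0$, and let $A_u$ be the event that
$$|\vp_n(u)-e^{-\rho}+y|\le\eta\quad\text{and}\quad P_n[f_u;T\ge s]\le\frac1{\lambda'}\ln\frac\rho s+\eta\ \text{ for all }s\in(0,\rho].$$
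Then $Q_u(A_u)\to1$ uniformly in $u$. For the first condition, and for $s$ in a finite grid, this follows from Chebyshev's inequality and \eqref{budget} with $\lambda'$. The remaining $s$ are covered because $|f_u|\le2K$ and the empirical mass of $T$ between neighbouring points of a fine grid is small. Consequently
$$Z=\frac1{|I|}\int_Ie^{nP_nf_u}\one_{A_u}\,du\qquad\text{satisfies}\qquad EZ=\frac1{|I|}\int_Ic_u^nQ_u(A_u)\,du=e^{o(n)}.$$

To bound $EZ^2$, for $u,v\in I$ put
$$w=\min\{|ku+lv|:k,l\in\mathbb Z,\ 0<|k|\vee|l|\le n\},\qquad s=w^\a.$$
For almost all pairs, $0<w\le\bu$. Apply (E) with $d=2$ on $\{T<s\}$, and with $d=1$ on $\{s\le T<\rho\}$. This gives $E\exp(f_u+f_v\one_{\{T<s\}})\to1$ uniformly in $u,v$. The part of $f_v$ on $\{T\ge s\}$ is controlled by the definition of $A_v$. Hence
$$E\big[e^{nP_n(f_u+f_v)}\one_{A_v}\big]\le e^{n\eta+o(n)}(\rho/s)^{n/\lambda'}=e^{n\eta+o(n)}(\bu/w)^{n\a/\lambda'}.$$
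For large $n$, we have $n\a/\lambda'\le c$ with a constant $c\in(0,1)$. If $u,v$ are independent and uniform on $I$ and $(k,l)\ne(0,0)$, then $(ku+lv)/\bu$ has density at most $2$. Summing over $(k,l)$ shows that the average of $(\bu/w)^c$ is $O(n^2)$. Thus $EZ^2\le e^{n\eta+o(n)}$, and
$$P(\Psi\le\eta)\ge P(Z>0)\ge\frac{(EZ)^2}{EZ^2}\ge e^{-n\eta-o(n)}.$$
By \eqref{boost}, $\limsup E\Psi\le\eta+\sqrt{2\eta}$. Since $\eta$ is arbitrary, \eqref{hit} follows.

\emph{Step 5: conclusion.} Steps 3 and 4 give $M_n(\rho)\to D_\lambda(\rho)$. The upper bound for $S_n(\rho)$ then follows from \eqref{elem}. The lower bound follows from \eqref{hit} on letting $y\uparrow D_\lambda(\rho)\wedge e^{-\rho}$. As a limit of nondecreasing functions, $D_\lambda$ is nondecreasing in $\rho$, and $0<D_\lambda(\rho)\le\rho$. So $e^\rho D_\lambda(\rho)$ increases strictly from $0$ to $\infty$, which gives the statement about $\tau_n$.
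\end{proof}

\subsection{Larger stability parameters}

For $n\a\ge e^e$, define
$$H_n(\a)=1+\Big(\frac1\a-1\Big)_+\ln\ln(n\a),\qquad \rho_n(\a)=\frac12\ln\frac{\kappa^2n}{H_n(\a)}.$$

\begin{theorem}\label{large}
Let $n\a\to\infty$. Then $\tau_n-\rho_n(\a)$ is bounded in probability. If also $H_n(\a)\to\infty$, then $\tau_n-\rho_n(\a)\to0$ in probability.
\end{theorem}

We need a bound on short intervals in which the dependence on $\a$ is explicit.

\begin{lemma}\label{unit}
There is an absolute constant $C_1$ with the following property. Let $\gamma=1$, let $I\subset[0,\infty)$ be an interval of length at most $1$, and put $v=1+\sup_Ie^{-r}$. Then $E\sup_I|\Delta_n|\le C_1/\sqrt{n\a}$, and for every $x>0$,
$$P\Big(\sup_I|\Delta_n|>\frac{2C_1}{\sqrt{n\a}}+\sqrt{\frac{vx}n}+\frac{3x}n\Big)\le e^{-x}.$$
\end{lemma}

\begin{proof}
Use the shift of Lemma \ref{trunc}. If $|u-u'|\le w$, then $|e^{iuX}-e^{iu'X}|\le2\wedge w|X|$, and $E(2\wedge w|X|)^2\le6w^\a$ for all $w>0$. So for $\eta\le1$, each of the classes $\{\cos(u\,\cdot):u\in I\}$ and $\{\sin(u\,\cdot):u\in I\}$ is covered by $\mathcal N(\eta)\le2(5/\eta)^{2/\a}$ brackets of $L^2$ size $\eta$. For a class bounded by $1$, the bracketing inequality \cite[Corollary 19.35]{vdV} bounds $E\sup_f|P_nf-Ef|$ by an absolute multiple of $n^{-1/2}\int_0^1\sqrt{1+\ln\mathcal N(\eta)}\,d\eta$. This proves the first claim.

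Next, $\Psi=\sup_I|\Delta_n|$ is the supremum of $P_nf$ over $f=\re[\zeta(e^{iuX}-\vp(u))]$, with $u\in I$ and $|\zeta|=1$. These functions are centred and bounded by $2$. Their variances are at most $(1+|\vp(2u)|)/2\le v/2$. Bousquet's inequality \cite{Bousquet} states that then, with probability at least $1-e^{-x}$,
$$\Psi\le E\Psi+\sqrt{2x(v/2+4E\Psi)/n}+\frac{2x}{3n}.$$
The right side is at most $2E\Psi+\sqrt{vx/n}+3x/n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{large}]
Write $H=H_n(\a)$ and $\rho_n=\rho_n(\a)$. We have $1\le\a H\le2\ln\ln(n\a)$, so $H/n\to0$ and $\rho_n\sim\frac12\ln(n\a)$. If $H\to\infty$, then $\a H\to\infty$, as is seen by treating $\a\le1/2$ and $\a>1/2$ separately. Passing to subsequences, we may assume that $H$ is bounded or tends to infinity.

\emph{Lower bound for $\tau_n$.} Fix $y,t>0$ and let $\rho=\rho_n-y$. For integers $0\le k\le\rho$, put
$$I_k=\{u\ge0:\rho-k-1\le r(u)\le\rho-k\}.$$
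If $\a\ge1$, the length of $I_k$ is at most $1$. If $\a<1$, it is at most $\rho^{1/\a-1}/\a\le e^{H-1}/\a$ for large $n$. In both cases $I_k$ splits into at most $e^{H+1/\a}$ intervals of length at most $1$.

Apply Lemma \ref{unit} to each of them with $x=H+1/\a+k+t$, which is $o(n)$ uniformly in $k$. With probability at least $1-2e^{-t}$, for all $k$,
$$\sqrt{\frac nH}\,\sup_{I_k}|\Delta_n|\le\frac{2C_1}{\sqrt{\a H}}+\big(\sqrt{v_k}+o(1)\big)\sqrt{1+\frac1{\a H}+\frac{k+t}H},$$
where $v_k\le2$ and $v_0\to1$. The right side is at most $C(t)e^k$, with $C(t)$ depending only on $t$. If $H\to\infty$, it is at most $(1+o(1))e^k$ uniformly in $k$, because $\sqrt{2(1+k)}\le e^k$ for $k\ge1$.

On $I_k$ we have $e^{r(u)}\le\kappa e^{-y-k}\sqrt{n/H}$. By \eqref{elem}, $\limsup P(\tau_n<\rho_n-y)\le2e^{-t}$ whenever $e^y\ge C(t)$. If $H\to\infty$, the same holds for all $y,t>0$.

\emph{Upper bound when $H$ is bounded.} Let $r(u)=\frac12\ln n+y$. Since $\vp(u)\to0$ and $\vp(2u)\to0$, the variable $\sqrt n\Delta_n(u)$ converges in law to a standard complex normal $G$. Also $|\vp_n(u)/\vp(u)|\ge e^y\sqrt n|\Delta_n(u)|-1$. Hence
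$$\limsup P\big(\tau_n>\tfrac12\ln n+y\big)\le P\big(|G|\le e^{-y}(1+e^\e)\big),$$
which tends to zero as $y\to\infty$.

\emph{Upper bound when $H\to\infty$.} Now $\a<1$ for large $n$. Fix $y>0$ with $\kappa e^y<1$. Put $\rho=\rho_n+2y$ and $m=e^{-y}\sqrt{H/n}$, so that $m\to0$ and $e^\rho m=\kappa e^y$.

The interval $\{u>0:\rho\le r(u)\le\rho+1/H\}$ has length at least $\rho^{1/\a-1}/H=e^{H-o(H)}$. Since $(\a H)^{1/\a}=e^{o(H)}$, it contains a set $\mathcal U$ of at least $e^{H-o(H)}$ points with mutual distances at least $(\a H)^{1/\a}$. Uniformly over distinct $u,v\in\mathcal U$, the numbers $\vp(u)$, $\vp(2u)$ and $\vp(u\pm v)$ tend to zero. So the centred variables $\xi_u=e^{i(uX-\omega(u))}-e^{-r(u)}$ satisfy
$$E[\xi_u\re\xi_u]\to\tfrac12,\qquad E[\re\xi_u\re\xi_v]\to0.$$

For large $n$, the function $p_u=1-2m\re\xi_u$ is a positive probability density relative to the stable law. Let $L_u=\prod_jp_u(X_j)$ and $dQ_u=L_u\,dP$. Uniformly in $u$,
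$$E_{Q_u}\xi_u=-m+o(m),\qquad E_{Q_u}\ln p_u=m^2+o(m^2),\qquad|\ln p_u|=O(m).$$
Fix $\eta>0$. Since $nm^2=e^{-2y}H\to\infty$, Chebyshev's inequality shows that the events
$$A_u=\{|P_n\xi_u+m|\le\eta m,\ \ln L_u\le e^{-y}H\}$$
satisfy $Q_u(A_u)\to1$ uniformly. For $Z=|\mathcal U|^{-1}\sum_uL_u\one_{A_u}$ we thus have $EZ\to1$. Separating the diagonal terms,
$$EZ^2\le\frac{\exp(e^{-y}H)}{|\mathcal U|}+\big(1+o(m^2)\big)^n\le e^{o(H)}.$$
So $\Psi=\min_{u\in\mathcal U}|P_n\xi_u+m|$ satisfies $P(\Psi\le\eta m)\ge e^{-o(H)}$. By \eqref{boost}, $E\Psi\le\eta m+o(m)$ for every $\eta>0$, that is, $E\Psi=o(m)$. At a minimizing point $u$,
$$e^{r(u)}|\vp_n(u)|=|1+e^{r(u)}P_n\xi_u|=1-\kappa e^y+o_P(1).$$
As $1-\kappa e^y<e^{-\e}$, we get $P(\tau_n\le\rho_n+2y+1/H)\to1$. Since $y$ can be taken arbitrarily small, the proof is complete.
\end{proof}

\begin{corollary}\label{cor}
Fix $\e>0$ and $p\in(0,1)$, and let $\ua\in(0,2]$ depend on $n$.
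\begin{enumerate}[(i)]
\item If $n\ua\to\lambda<\infty$, then $\br_n(\e,p,\ua)\to r_\e(\lambda)$.
\item If $n\ua\to\infty$, then $\br_n(\e,p,\ua)=\rho_n(\ua)+O(1)$. The remainder is $o(1)$ if $H_n(\ua)\to\infty$.
\end{enumerate}
In particular, \eqref{fixed} holds.
\end{corollary}

\begin{proof}
The upper bounds follow from Theorems \ref{critical} and \ref{large} with $\a=\ua$. For the lower bounds, take any sequence of laws with $\a\ge\ua$. Pass to a subsequence along which $n\a$ converges in $[0,\infty]$. If the limit is infinite, arrange also that $H_n(\a)$ is bounded or tends to infinity.

In case (i), $\tau_n$ tends in probability either to infinity or to $r_\e(\lambda')$ with $\lambda'\ge\lambda$, and $r_\e(\lambda')\ge r_\e(\lambda)$. In case (ii), $\rho_n(\a)\ge\rho_n(\ua)$, because $x^{-1}\ln\ln x$ decreases for $x\ge e^e$. If $H_n(\ua)\to\infty$ while $H_n(\a)$ is bounded, then even $\rho_n(\a)-\rho_n(\ua)\to\infty$. The claim now follows from Theorem \ref{large}.
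\end{proof}

\section{An application of Theorem \ref{main}}\label{sec3}

We use the levels $0.5$ and $0.1$ proposed in \cite{Krutto}, and take the first passage at both of them:
$$u_1=\inf\{u>0:\hat r(u)\ge0.5\},\quad u_2=\inf\{u>0:\hat r(u)\ge0.1\},\quad\hat\a=\frac{\ln5}{\ln(u_1/u_2)}.$$
If $u_1=\infty$, set $\hat\a=0$. For very small $\a$, the function $\hat r$ is far from accurate up to level $0.5$: by Theorem \ref{critical}, $S_n(0.5)\to-\ln(2-\sqrt e)>1$ when $n\a\to0$. The estimator nevertheless has a uniform exponential bound.

\begin{theorem}\label{est}
There are absolute constants $C,c>0$ such that for every stable law, every $n\ge1$ and every $x\in(0,1]$,
$$P(|\hat\a-\a|>x)\le Ce^{-cnx^2}.$$
\end{theorem}

\begin{proof}
The estimator is invariant under shifts and rescaling, so let $\gamma=1$. When $u_1<\infty$,
\begin{equation}\label{ratio}
\hat\a=\frac{\a\ln5}{\ln(r(u_1)/r(u_2))}.
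\end{equation}
By \eqref{elem}, there is an absolute $c_0>0$ such that $M_n(1)\le c_0$ implies $S_n(1)\le2eM_n(1)\le0.01$. In that case $r(u_1)$ and $r(u_2)$ are within $S_n(1)$ of $0.5$ and $0.1$. Then \eqref{ratio} gives $|\hat\a-\a|\le C_0\a M_n(1)$, with an absolute $C_0$.

Put $K=(2C_1/c_0)^2$. By enlarging $C$, we may assume that $nx^2\ge2K\vee8C_0^2C_1^2$.

Suppose first that $n\a\ge K$, and put $t=c_0\wedge\frac{x}{C_0\a}$. Lemma \ref{unit} gives $EM_n(1)\le C_1/\sqrt{n\a}\le t/2$. By \eqref{mcd},
$$P(|\hat\a-\a|>x)\le P(M_n(1)>t)\le e^{-nt^2/8},$$
and $t$ is at least an absolute multiple of $x$.

Now suppose that $n\a<K$. Since $0.2<\ln(2-e^{-0.29})$, Theorem \ref{main}(i) applies with $\rho=0.2$ and $\e=0.29$. It shows that $r(u_1)\ge0.2$ outside an event of probability at most $e^{1-cn}$. Hoeffding's inequality at the single point where $r(u)=0.11$ shows that $r(u_2)\le0.11$ outside an event of probability at most $4e^{-cn}$. When both bounds hold, \eqref{ratio} gives $0\le\hat\a\le3\a$. Hence $|\hat\a-\a|\le2K/n\le x^2\le x$.
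\end{proof}

Thus, for $n\ge\ln(C/p)/c$, the interval $\hat\a\pm\sqrt{\ln(C/p)/(cn)}$ covers $\a$ with probability at least $1-p$ under every stable law. We have not computed $C$ and $c$.

\section{Comparison of the levels}\label{sec4}

Take $\e=p=0.1$, as in \cite[Section 5]{LK}. The main construction of \cite{LK} involves a tail constant $L$, which is set to $1/2$ there, and it requires $n\ge2900$. By the proof of \cite[Lemma 2.1]{LK}, the universal level it produces is at most the root $r$ of
$$\frac\e{1+\e}e^{-r}-4Lr=\sqrt{8\ln(2/p)/n}.$$
The table compares this root with \eqref{explicit}.

\begin{center}
\begin{tabular}{lccccc}
\toprule
$n$ & $10^3$ & $10^4$ & $10^5$ & $10^6$ & $\infty$\\
\midrule
bound on the level of \cite{LK} & -- & 0.0201 & 0.0361 & 0.0412 & 0.0435\\
level \eqref{explicit} & 0.0451 & 0.0764 & 0.0863 & 0.0895 & 0.0909\\
\bottomrule
\end{tabular}
\end{center}

Already at $n=1000$, the level \eqref{explicit} exceeds what the earlier construction gives for any sample size. By Theorem \ref{main}(iii), its limit $r_\e\approx0.0909$ is the best possible.

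For fixed $\ua$, both constructions of \cite{LK} grow like $\frac{\ua}{2(1+\ua)}\ln n$. By \eqref{fixed}, the best level grows like $\frac12\ln n$ for every $\ua$, so it is asymptotically $1+1/\ua$ times larger.

\end{document}
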